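# RANDOMIZED TRUNK RESERVATION WITH RENEWAL ARRIVALS AND STATE-DEPENDENT SERVICE RATES: NECESSARY AND SUFFICIENT CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider admission to a finite-capacity queue with renewal arrivals, independent and identically distributed customer types, and exponential departures whose rate is an arbitrary positive function of the number of customers present. The average reward is maximized under finitely many constraints on average rejection penalties. We prove that all randomized stationary optimal policies of all such problems are randomized trunk reservation policies if and only if the blocking probability of the uncontrolled queue strictly decreases with its capacity. This condition holds for nondecreasing service rates with any interarrival distribution, and also for some nonmonotone rates. Under this condition the thresholds parametrize the efficient throughput vectors homeomorphically. We also study threshold policies that may leave capacity unused. They suffice for all Poisson inputs if and only if the service rates are unimodal, and for all renewal inputs if and only if the rates are first nondecreasing and then decreasing and concave.

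*Keywords:* Queue; admission control; trunk reservation; renewal arrivals; state-dependent service rate; constrained Markov decision process

2020 Mathematics Subject Classification: Primary 60K25; Secondary 90B22, 90C40

## 1. Introduction

In this paper we determine which finite-capacity queues with renewal arrivals and exponential departures have only trunk reservation policies as their stationary optimal admission rules. The queue holds at most $N$ customers, and departures occur at rate $\mu_n>0$ when $n$ customers are present. Each arrival independently belongs to one of $m$ types. An admitted customer brings a reward and a rejected customer causes $K$ kinds of penalty, all depending on the type. The average reward is to be maximized while each average penalty is kept below a given bound.

A *threshold policy* is specified by real numbers $M_1,\dots,M_m\in[0,N]$. It admits a type-$i$ arrival that sees $n$ customers with probability
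$$\phi_M(n,i)=\min\{1,(M_i-n)^+\}.\tag{1.1}$$
It is a *randomized trunk reservation policy* if $\max_iM_i=N$, so that some type is admitted whenever there is room. It is *consistent* with a vector $r'$ if $M_i\ge M_j$ whenever $r'_i>r'_j$. Our thresholds exceed those of [2] by one. We allow $M_i<1$, since a type may be unprofitable even in an empty system.

Miller [9] proved the optimality of trunk reservation for the unconstrained Erlang loss system. Feinberg and Reiman [4] constrained the blocking probability of the most profitable type. Fan-Orzechowski and Feinberg [2, Theorem 2.3] treated one general constraint. They showed that a stationary optimal policy with at most one randomization is a randomized trunk reservation policy consistent with the Lagrangian rewards. In [3], the closest result known to us, they extended this to $K$ constraints and $\min\{K,m-1\}$ randomizations. All four papers deal with Poisson arrivals and nondecreasing service rates.

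We replace these two assumptions by one condition, which is both necessary and sufficient. Let $B_n$ be the blocking probability of the queue with capacity $n$ and no admission control. Theorem 2.1 states that all randomized stationary optimal policies have trunk reservation form, whatever the types, rewards, and constraints, exactly when
$$B_0>B_1>\dots>B_N.\tag{1.2}$$
Nondecreasing rates satisfy (1.2) for every interarrival distribution, with no concavity assumption, so the structural theorems of [2] and [3] are special cases. For Poisson arrivals, (1.2) says that $\mu_n$ exceeds the throughput of the queue with capacity $n-1$. This allows the rates to rise and fall repeatedly.

Under (1.2) we also prove a converse. Every randomized trunk reservation policy is Pareto efficient, and different thresholds give different throughput vectors (Theorem 2.2). Each such policy is the unique randomized stationary optimal policy for some problem, so the class of policies cannot be narrowed.

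When (1.2) fails, it may be best to leave capacity unused, and one can ask whether threshold policies with $\max_iM_i\le N$ still suffice. Theorem 2.3 answers this for each queue with Poisson arrivals. Theorem 2.4 identifies the service rates for which the answer is positive for all Poisson inputs, and those for which it is positive for all renewal inputs. We do not give an exact criterion for this weaker property for a single nonexponential interarrival distribution.

Several other works are related. Feinberg and Yang [5] studied trunk reservation for M/M/$k$/$N$ queues with holding costs. For renewal arrivals and the concave rates $\mu_n=\mu\min\{n,k\}$, optimal prices in unconstrained problems were described by Feinberg and Yang [6] and, for loss systems, by Krishnan *et al.* [7]. Stidham [12] surveys earlier results on monotone admission rules. Bekker and Borst [1] gave conditions under which a threshold policy maximizes throughput when the service speed first increases and then decreases with the workload.

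We take the Lagrangian reduction from [2] and the count of randomizations from Ross [11]. The comparison of rewards with differences of a relative value function is classical [8], [9]. The main new steps are a comparison of these differences with the numbers $1/B_n$ (Lemma 3.3) and two constructions in which the differences are produced first and the rewards are fitted to them (Lemmas 3.4 and 5.1).

Section 2 contains the model and the main results. Section 3 treats the unconstrained problem, and Section 4 proves Theorem 2.1. Section 5 describes the throughput region, and Section 6 deals with general threshold policies. Two technical proofs are given in the appendices.

## 2. Problem formulation and main results

A *queue* is given by an integer $N\ge1$, positive departure rates $\mu_1,\dots,\mu_N$, and the distribution of an interarrival time $T>0$ with $\mathbb ET=1/\Lambda<\infty$. Interarrival times are independent and identically distributed. We set $\mu_0=0$, and terms multiplied by $\mu_0$ are omitted. Between arrivals the number of customers evolves as a pure death process $X_t$ with rates $\mu_n$, independently of the arrival process. Let
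$$Q(n,k)=\mathbb P(X_T=k\mid X_0=n),\qquad 0\le n,k\le N.$$
Then $Q(n,k)>0$ if and only if $k\le n$.

A *problem* for this queue consists of the following data. Each arrival has type $i\in\{1,\dots,m\}$ with probability $p_i>0$, independently of the arrival times and of the past. We write $\lambda_i=\Lambda p_i$. Admitting a type-$i$ customer earns $r_i>0$. Rejecting or losing this customer incurs the costs $c^\nu_i\ge0$, $\nu=1,\dots,K$, where $K\ge0$. Finally, bounds $G_1,\dots,G_K$ are given. If $T$ is exponential, the types arrive in independent Poisson streams, as in [2].

A strategy $\pi$ decides on each arrival that finds room. It may randomize and may use the whole past, including the type of the current arrival. Fix an initial number of customers. Let $W(\pi)$ be the lower limit, as $t\to\infty$, of the expected reward in $[0,t]$ divided by $t$. Let $C_\nu(\pi)$ be the corresponding upper limit for the $\nu$th cost. The problem is
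$$\text{maximize }W(\pi)\quad\text{subject to}\quad C_\nu(\pi)\le G_\nu,\quad\nu=1,\dots,K.\tag{2.1}$$
It is *unconstrained* if $K=0$.

A *randomized stationary policy* $\phi$ admits a type-$i$ arrival that sees $n<N$ customers with probability $\phi(n,i)$. It is *nonrandomized* if all these probabilities are 0 or 1. Under $\phi$, the numbers seen by successive arrivals form a Markov chain that can reach 0 from any state in one step. Its stationary distribution $P^\phi$ is therefore unique and is continuous in $(\phi,\mu_1,\dots,\mu_N)$. The support of $P^\phi$ is $\{0,\dots,n^\phi\}$, where $n^\phi$ is the first $n<N$ at which all types are rejected with probability 1, and $n^\phi=N$ if there is no such $n$. We put $x^\phi(n,i)=\phi(n,i)P^\phi_n$.

Let $\mathcal X$ be the polytope of pairs $(x,P)$ satisfying
$$P_k=\sum_{n=0}^NP_nQ(n,k)+\sum_{n=0}^{N-1}\sum_{i=1}^mp_ix(n,i)[Q(n+1,k)-Q(n,k)],\quad 0\le k\le N,\tag{2.2}$$
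$$\sum_{n=0}^NP_n=1,\qquad P_n\ge0,\qquad 0\le x(n,i)\le P_n.\tag{2.3}$$
Its points are exactly the pairs $(x^\phi,P^\phi)$: given $(x,P)$, take $\phi(n,i)=x(n,i)/P_n$ wherever $P_n>0$. Define the throughputs $y_i(x)=\lambda_i\sum_{n<N}x(n,i)$, write $y^\phi=y(x^\phi)$, and consider the linear program (LP)
$$\text{maximize }r\cdot y(x)\text{ over }\mathcal X\quad\text{subject to}\quad c^\nu\cdot(\lambda-y(x))\le G_\nu,\quad \nu=1,\dots,K.\tag{2.4}$$
If it is feasible, let $\bar u_1,\dots,\bar u_K\ge0$ be the multipliers of the cost constraints in any optimal dual solution, and set
$$r'=r+\sum_{\nu=1}^K\bar u_\nu c^\nu.$$
The following standard facts are proved in Appendix A.

**Lemma 2.1.** (i) *A randomized stationary policy satisfies $W(\phi)=r\cdot y^\phi$ and $C_\nu(\phi)=c^\nu\cdot(\lambda-y^\phi)$. Problem (2.1) is feasible if and only if (2.4) is feasible, and $\phi$ is optimal if and only if $(x^\phi,P^\phi)$ solves (2.4).*

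(ii) *Every randomized stationary optimal policy for (2.1) is optimal for the unconstrained problem with rewards $r'$.*

(iii) *A feasible problem has a randomized stationary optimal policy $\phi$ for which $0<\phi(n,i)<1$ holds for at most $K$ pairs $(n,i)$ with $n\le n^\phi$.*

For $0\le n\le N$, let $B_n$ be the long-run fraction of arrivals lost when an arrival is admitted exactly if it sees fewer than $n$ customers. Thus $B_0=1>B_1$, and all $B_n$ are positive and depend only on the queue. Our main result is the following.

**Theorem 2.1.** *For any queue, the following statements are equivalent.*

(a) $B_0>B_1>\dots>B_N$.

(b) *For every feasible problem, every randomized stationary optimal policy is a randomized trunk reservation policy consistent with $r'$.*

(c) *For every unconstrained problem with at most two types, every nonrandomized stationary optimal policy is a trunk reservation policy.*

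*If they hold, then every feasible problem has an optimal randomized trunk reservation policy with at most $\min\{K,m-1\}$ noninteger thresholds.*

For Poisson arrivals and nondecreasing rates, the absence of a bound on the number of randomizations in (b) can already be deduced from [2, Lemmas 3.3 and B.1]. The contribution of Theorem 2.1 is the exact range of queues for which (b) holds.

**Corollary 2.1.** (i) *If $\mu_1\le\dots\le\mu_N$, then (a)–(c) hold for every interarrival distribution.*

(ii) *For Poisson arrivals, (a)–(c) hold if and only if $\mu_n>\Lambda(1-B_{n-1})$ for $n=2,\dots,N$. It is sufficient that $\mu_n\ge\min\{\Lambda,\max_{k<n}\mu_k\}$ for these $n$.*

Let $Y$ be the polytope of all vectors $y^\phi$. A point $y\in Y$ is *efficient* if no other point of $Y$ is at least as large in every coordinate. A nonempty face is efficient if all its points are. Let
$$\mathcal M=\{M\in[0,N]^m:\max_iM_i=N\},\qquad y^M=y^{\phi_M}.$$
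A *cell* of $\mathcal M$ is a product $\Gamma_1\times\dots\times\Gamma_m\subset[0,N]^m$ in which each factor is an integer singleton $\{n\}$ or an interval $[n,n+1]$ with integer endpoints, and at least one factor is $\{N\}$.

**Theorem 2.2.** *Assume (1.2), and fix $p_1,\dots,p_m$.*

(i) *The vector $y^\phi$ is efficient if and only if $\phi$ is a randomized trunk reservation policy.*

(ii) *The map $M\mapsto y^M$ is a homeomorphism of $\mathcal M$ onto the set of efficient points. Each efficient point is attained by exactly one randomized stationary policy.*

(iii) *This map induces a dimension-preserving bijection between the cells of $\mathcal M$ and the efficient faces of $Y$. In particular, $Y$ has $(N+1)^m-N^m$ efficient vertices and $mN^{m-1}$ efficient faces of dimension $m-1$.*

**Corollary 2.2.** *Assume (1.2), and fix $p_1,\dots,p_m$. Every randomized trunk reservation policy with exactly $d$ noninteger thresholds is the only randomized stationary optimal policy for some problem with $d$ constraints, each bounding the blocking probability of one type.*

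Hence the bound $\min\{K,m-1\}$ is attained in every queue satisfying (1.2).

We say that a queue has the *threshold property* if every feasible problem has an optimal policy $\phi_M$ with $M\in[0,N]^m$.

**Theorem 2.3.** *Let the arrivals be Poisson. Let $j$ be the smallest $n$ with $B_n>B_{n-1}$, and let $j=N+1$ if there is none. The queue has the threshold property if and only if*
$$\mu_n\ge\mu_{n+1}\qquad\text{for all }j\le n<N.\tag{2.5}$$
*If (2.5) holds, at most $K$ noninteger thresholds are needed. If it fails, some unconstrained problem with three types has no optimal threshold policy.*

**Theorem 2.4.** *Fix positive rates $\mu_1,\dots,\mu_N$, and let $\kappa_n=\mu_n-\mu_{n-1}$.*

(i) *Condition (1.2) holds for all Poisson inputs if and only if $\mu_1\le\dots\le\mu_N$. In that case it holds for all renewal inputs.*

(ii) *The threshold property holds for all Poisson inputs if and only if $\mu_1\le\dots\le\mu_\ell\ge\dots\ge\mu_N$ for some $\ell\in\{1,\dots,N\}$.*

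(iii) *The threshold property holds for all renewal inputs if and only if, for some $\ell\in\{1,\dots,N\}$,*
$$\mu_1\le\dots\le\mu_\ell\quad\text{and}\quad0>\kappa_{\ell+1}\ge\dots\ge\kappa_N.\tag{2.6}$$
*The second requirement is void when $\ell=N$.*

For instance, the rates $(2,1,1)$ give the threshold property for every Poisson input but not for every renewal input.

## 3. Unconstrained problem

For a function $v$ on $\{0,\dots,N\}$, let $(\nabla v)_n=v(n)-v(n+1)$, $0\le n<N$. The function $v_t(n)=\mathbb E[v(X_t)\mid X_0=n]$ satisfies the backward equation $\partial_tv_t(n)=\mu_n(\nabla v_t)_{n-1}$. Hence $d=\nabla v_t$ solves
$$d_n'=\mu_nd_{n-1}-\mu_{n+1}d_n,\qquad0\le n<N.\tag{3.1}$$
Write this system as $d'=Dd$. The matrix $D$ is lower triangular, with negative diagonal entries and nonnegative off-diagonal entries. Therefore $e^{tD}$ and $A=\mathbb Ee^{TD}$ are nonnegative and lower triangular, and
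$$\nabla Qv=A\nabla v.\tag{3.2}$$
Throughout, $z_n=1/B_n$.

**Lemma 3.1.** (i) *We have $0<A(n,n)<1$, and every column sum of $A$ is less than 1.*

(ii) *For $0\le n<N$,*
$$z_n=\sum_{k=0}^nA(n,k)z_{k+1}.\tag{3.3}$$

(iii) *If $\mu_1\le\dots\le\mu_\ell$, then $z_0<\dots<z_\ell$.*

*Proof.* (i) We have $A(n,n)=\mathbb Ee^{-\mu_{n+1}T}$. Let $v$ be the indicator of $\{0,\dots,k\}$. Summing the coordinates in (3.2) gives
$$\sum_nA(n,k)=Qv(0)-Qv(N)\le1-Q(N,0)<1.$$

(ii) Start with $n$ customers just after an arrival epoch, and admit arrivals until one of them sees $n$ customers. By the formula for the mean return time of a Markov chain, the expected number of arrivals, including the last one, is $z_n$. If the first arrival sees $k<n$ customers, the levels $k+1,\dots,n$ must then be seen in turn. Thus
$$z_n=1+\sum_{k=0}^nQ(n,k)(z_{k+1}+\dots+z_n),\qquad 0\le n\le N.$$
With $Z(n)=z_0+\dots+z_n$ and $Z(-1)=0$, this reads $QZ(n)=1+Z(n-1)$. Applying $\nabla$ and (3.2) gives (3.3).

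(iii) Solve (3.1) with all initial values equal to 1. Then $d_0(t)<1$ for $t>0$. For $1\le n<\ell$,
$$(d_n-1)'=-\mu_{n+1}(d_n-1)+(\mu_nd_{n-1}-\mu_{n+1}),$$
so induction gives $d_n(t)<1$ for $t>0$. Hence rows $0,\dots,\ell-1$ of $A$ have sums less than 1. If $n<\ell$ and $z_0<\dots<z_n$, then (3.3) yields $z_n<\max\{z_n,z_{n+1}\}$, that is, $z_n<z_{n+1}$. $\square$

For an unconstrained problem, let $r^*=\max_ir_i$ and
$$F(s)=\sum_{i=1}^mp_i(r_i-s)^+,\qquad H(a,b)=a+F(a)-F(b).$$
The slopes of $F$ lie in $[-1,0]$. Consequently $H$ is nondecreasing in both arguments, and $H(a,b)$ lies between $a$ and $b$. We call $\delta=(\delta_0,\dots,\delta_N)$ an *opportunity cost vector* if $\delta_N=r^*$ and
$$\delta_n=\sum_{k=0}^nA(n,k)w_k,\qquad0\le n<N,\tag{3.4}$$
where $w_k=H(\delta_k,\delta_{k+1})$.

**Lemma 3.2.** *An opportunity cost vector exists. Every such vector has the following properties.*

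(i) *With $g=F(\delta_0)$, every randomized stationary policy satisfies*
$$\Lambda g-r\cdot y^\phi=\sum_{n=0}^{N-1}\sum_{i=1}^m\lambda_iP_n^\phi\big[(r_i-\delta_n)^+-\phi(n,i)(r_i-\delta_n)\big].\tag{3.5}$$

(ii) *The policy $\phi$ is optimal if and only if, for all $i$ and all $n\le\min\{n^\phi,N-1\}$,*
$$\phi(n,i)=1\ \text{ if }r_i>\delta_n,\qquad\phi(n,i)=0\ \text{ if }r_i<\delta_n.\tag{3.6}$$

(iii) *All $\delta_n$ are positive.*

*Proof.* Consider the discrete-time decision process whose state is the number seen by an arrival and whose action is the set of types to be admitted. It is finite and unichain, so its average-reward optimality equation has a solution [10, Theorem 8.4.3]. In our notation, there are $V$ and $g$ such that
$$V(n)+g=h(n)+F(\delta_n),\qquad0\le n\le N,\tag{3.7}$$
where $h=QV$, $\delta_n=(\nabla h)_n$ for $n<N$, and $\delta_N=r^*$. Then $\nabla V=w$, and (3.2) gives (3.4).

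Conversely, given an opportunity cost vector, choose $V$ with $\nabla V=w$ and put $h=QV$. Then $(\nabla h)_n=\delta_n$, so $h(n)+F(\delta_n)-V(n)$ does not depend on $n$. Since $h(0)=V(0)$, equation (3.7) holds with $g=F(\delta_0)$.

(i) Multiply (2.2) by $V(k)$, sum over $k$, and use (3.7). This gives
$$g=\sum_{n<N}P^\phi_n\Big[F(\delta_n)+\sum_ip_i\phi(n,i)\delta_n\Big],$$
which is equivalent to (3.5).

(ii) Each bracket in (3.5) is nonnegative and vanishes exactly when (3.6) holds. Some nonrandomized policy makes all of them vanish.

(iii) Let $\bar r=\sum_ip_ir_i$. Every policy $\phi$ loses all arrivals that see $n^\phi$ customers, and $\Lambda g$ is the reward of an optimal policy. Hence $g<\bar r$.

Suppose that $n$ is the first index with $\delta_n\le0$. Then $n<N$ and $h(k+1)\ge h(n)$ for all $k\le n$. Since $F(s)\ge\bar r-s$, equation (3.7) gives
$$V(k)+g\ge\bar r+h(k+1)\ge\bar r+h(n),\qquad k\le n.$$
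Averaging with weights $Q(n,k)$ gives $g\ge\bar r$, a contradiction. $\square$

The next lemma is the key to sufficiency. We state it without reference to rewards, because in Section 5 it is used before the rewards have been chosen.

**Lemma 3.3.** *Suppose that $z_0<\dots<z_j$, where $j\le N$. Let real numbers $\delta_0,\dots,\delta_j$ and $w_0,\dots,w_{j-1}$ satisfy (3.4) for $n<j$. Assume that $\delta_0>0$ and that each $w_n$ lies in the closed interval between $\delta_n$ and $\delta_{n+1}$. Then*
$$\frac{\delta_0}{z_0}\le\frac{\delta_1}{z_1}\le\dots\le\frac{\delta_j}{z_j}.$$
*In particular, $0<\delta_0<\dots<\delta_j$.*

*Proof.* Suppose that the inequalities hold up to an index $n<j$, and let $\beta=\delta_n/z_n>0$. Then $\delta_0<\dots<\delta_n$, so $w_k\le\delta_{k+1}\le\beta z_{k+1}$ for $k<n$. By (3.3) and (3.4),
$$\sum_{k=0}^nA(n,k)(w_k-\beta z_{k+1})=\delta_n-\beta z_n=0.$$
The terms with $k<n$ are nonpositive and $A(n,n)>0$. Hence $w_n\ge\beta z_{n+1}>\delta_n$. Since $w_n$ lies between $\delta_n$ and $\delta_{n+1}$, we obtain $\delta_{n+1}\ge w_n\ge\beta z_{n+1}$. $\square$

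**Corollary 3.1.** *Assume (1.2). The randomized stationary optimal policies of the unconstrained problem are exactly the policies $\phi_M$ with $M$ in the cell $\Gamma(r)$ whose factors are*
$$\Gamma_i(r)=\big[\,\#\{n<N:\delta_n<r_i\},\ \#\{n<N:\delta_n\le r_i\}\,\big].\tag{3.8}$$
*All of them are randomized trunk reservation policies consistent with $r$.*

*Proof.* Lemmas 3.2 and 3.3 give $0<\delta_0<\dots<\delta_N=r^*$. Thus (3.8) defines a cell, with $\Gamma_i(r)=\{N\}$ when $r_i=r^*$. If an optimal policy had $n^\phi<N$, then (3.6) would force it to admit such a type in state $n^\phi$. Hence $n^\phi=N$, and optimality is equivalent to (3.6) for all $n<N$. This means that $\phi=\phi_M$ with $M\in\Gamma(r)$. If $r_i>r_j$, the left endpoint of $\Gamma_i(r)$ is at least the right endpoint of $\Gamma_j(r)$. $\square$

All our necessity statements rest on the following construction.

**Lemma 3.4.** *Suppose that, for some $j$ with $1\le j<N$,*
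$$z_j\le\sigma<\max_{n\le N}z_n,\qquad\text{where }\sigma=\max_{n<j}z_n.$$

(i) *Some unconstrained problem with two types has a nonrandomized stationary optimal policy that is not a threshold policy.*

(ii) *If $z_j<\sigma$, then some unconstrained problem with two types has an opportunity cost vector such that, for some $a<j$,*
$$r_1>\max_{n<N}\delta_n,\qquad\delta_a>r_2>\delta_j.\tag{3.9}$$
*No threshold policy is optimal for an unconstrained problem satisfying (3.9).*

*Proof.* Let $a$ be the first index with $z_a=\sigma$, and let $b$ be the first index with $z_b>\sigma$. Since $z_1>z_0$, we have $1\le a<j<b\le N$. For $p\in(0,1)$ and $s>0$, define the increasing bijection
$$\Phi(t)=\min\{t,s\}+p(t-s)^+,\qquad t\in\mathbb R.$$
Set $\delta_0=1$, and determine $\delta_1,\dots,\delta_N$ successively from (3.4) with
$$w_k=\delta_k+\Phi(\delta_{k+1})-\Phi(\delta_k).$$
This is possible because $A(n,n)>0$. For fixed $p$, the result is continuous in $s$.

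First take $s=\sigma$. Comparison with (3.3) gives $\delta_n=z_n$ and $w_n=z_{n+1}$ for $n<b$, and
$$\delta_b=\sigma+(z_b-\sigma)/p.$$
We claim that, for $b\le n\le N$, as $p\downarrow0$,
$$\delta_n\to\infty,\qquad\delta_k=o(\delta_n),\qquad w_k=o(\delta_n)\qquad(k<n).$$
This is true for $n=b$. If it is true for some $n<N$, then (3.4) gives $w_n/\delta_n\to1/A(n,n)>1$. For small $p$ we therefore have $\delta_{n+1}>\delta_n>\sigma$ and
$$\delta_{n+1}-\delta_n=(w_n-\delta_n)/p.$$
Thus $\delta_{n+1}/\delta_n\to\infty$, while $w_n=O(\delta_n)$. This proves the claim. Fix $p$ so small that
$$\delta_N>\max\{s,\delta_0,\dots,\delta_{N-1}\}.\tag{3.10}$$

Whenever (3.10) holds, consider the problem with $p_1=p$, $p_2=1-p$, $r_1=\delta_N$, and $r_2=s$. The function $F+\Phi$ is constant on $(-\infty,r_1]$. Hence $w_k=H(\delta_k,\delta_{k+1})$, and $\delta$ is an opportunity cost vector for this problem.

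(i) For $s=\sigma$ we have $\delta_a=r_2\ge\delta_j$. Always admit type 1, and admit type 2 exactly when $\delta_n<r_2$ or $n=j$. This policy is optimal by Lemma 3.2. It rejects type 2 in state $a$ and admits it in state $j>a$.

(ii) Keep $p$ fixed and take $s$ slightly below $\sigma$. By continuity, (3.10) persists and $\delta_j<s$. We still have $\delta_n=z_n<s$ for $n<a$. Hence $\Phi(\delta_a)=z_a>s$, so $\delta_a>s$. This proves (3.9).

Under (3.9), Lemma 3.2 shows that every randomized stationary optimal policy has $n^\phi=N$, $\phi(a,2)=0$, and $\phi(j,2)=1$. Such a policy is not a threshold policy. $\square$

We record the form of these equations for Poisson arrivals. In that case $A=\Lambda(\Lambda I-D)^{-1}$, so (3.4) is equivalent to $\Lambda(w_n-\delta_n)=\mu_{n+1}\delta_n-\mu_n\delta_{n-1}$. Thus $\delta$ is an opportunity cost vector if and only if $\delta_N=r^*$ and
$$\mu_n\delta_{n-1}+\sum_{i=1}^m\lambda_i(r_i-\delta_n)^+\quad\text{does not depend on }n\in\{0,\dots,N\}.\tag{3.11}$$
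In the same way, (3.3) becomes
$$z_n=1+\mu_nz_{n-1}/\Lambda,\qquad1\le n\le N.\tag{3.12}$$

**Example 3.1.** Let $N=3$ and $(\mu_1,\mu_2,\mu_3)=(3,1,2)$, with Poisson arrivals. By (3.12), condition (1.2) holds exactly when $\Lambda<3/2$, although the rates are not even unimodal.

Now take $\lambda_1=1$, $\lambda_2=2$, $r_1=22$, and $r_2=15$. The vector $\delta=(8,18,14,22)$ satisfies (3.11), with common value 28. The only randomized stationary optimal policy always admits type 1. It admits type 2 when zero or two customers are present, and rejects it when one is present.

## 4. Constrained optimization

*Proof of Theorem 2.1.* Assume (a). A randomized stationary optimal policy is optimal for the unconstrained problem with the positive rewards $r'$, by Lemma 2.1(ii). Corollary 3.1 now gives (b). The policy in Lemma 2.1(iii) is therefore a randomized trunk reservation policy. It has $n^\phi=N$, and so has at most $K$ noninteger thresholds. It also has at most $m-1$ of them, since one threshold equals $N$.

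Clearly (b) implies (c).

Assume (c), and first take $m=1$. A nonrandomized stationary policy earns $\Lambda r_1(1-B_{n^\phi})$, and some such policy is optimal. Hence the integer threshold $n$ is optimal whenever $n$ minimizes $B_n$. By (c), the only minimizer is $N$, so $z_N>z_n$ for all $n<N$.

If (a) failed, we would have $z_j\le z_{j-1}$ for some $j<N$. Lemma 3.4(i) would then give a problem with two types that contradicts (c). $\square$

*Proof of Corollary 2.1.* Part (i) follows from Lemma 3.1(iii). By (3.12), $z_n>z_{n-1}$ is equivalent to $\mu_n>\Lambda(1-B_{n-1})$. The right-hand side is less than $\Lambda$. It also equals the mean departure rate of the queue with capacity $n-1$. That queue is empty with positive probability, so for $n\ge2$ this rate is less than $\max_{k<n}\mu_k$. This proves (ii). $\square$

## 5. Geometric properties of the throughput region

In this section (1.2) holds and $p_1,\dots,p_m$ are fixed.

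**Lemma 5.1.** *Every cell $\Gamma$ equals $\Gamma(r)$ for some positive reward vector $r$.*

*Proof.* Define
$$s_i=\begin{cases}n&\text{if }\Gamma_i=[n,n+1],\\ n-\tfrac12&\text{if }\Gamma_i=\{n\},\ n<N,\\ N&\text{if }\Gamma_i=\{N\},\end{cases}\qquad q_n=\sum_{i=1}^mp_i\min\{1,(s_i-n)^+\}.$$
Some $s_i$ equals $N$, so $0<q_n\le1$ for $0\le n<N$. Set $\delta_0=1$, and determine $\delta_1,\dots,\delta_N$ successively from (3.4) with
$$w_n=\delta_n+q_n(\delta_{n+1}-\delta_n).$$
By Lemma 3.3, $0<\delta_0<\dots<\delta_N$.

Extend $n\mapsto\delta_n$ by linear interpolation to an increasing function $\delta(\cdot)$ on $[-1,N]$ with $\delta(-1)=0$. Put $r_i=\delta(s_i)>0$. Then $r^*=\delta_N$ and
$$(r_i-\delta_n)^+-(r_i-\delta_{n+1})^+=\min\{1,(s_i-n)^+\}(\delta_{n+1}-\delta_n).$$
Averaging over $i$ gives $w_n=H(\delta_n,\delta_{n+1})$. Thus $\delta$ is an opportunity cost vector for $r$, and (3.8) gives $\Gamma(r)=\Gamma$. $\square$

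*Proof of Theorem 2.2.* For $r\in\mathbb R^m$, let $Y(r)$ be the face of $Y$ on which $r\cdot y$ is maximal. If $r$ is positive, all points of $Y(r)$ are efficient. Conversely, an efficient point $y^0$ maximizes $\sum_iy_i$ over $Y$ subject to $y\ge y^0$. By LP duality it belongs to $Y(r)$ for some $r$ with all $r_i\ge1$.

(i) It follows that $y^\phi$ is efficient exactly when $\phi$ is optimal for some unconstrained problem. The cells cover $\mathcal M$, so Corollary 3.1 and Lemma 5.1 give the claim.

(ii) The map is continuous on the compact set $\mathcal M$ and is onto by (i). It remains to prove that it is injective.

Suppose that $y^M=y^{M'}$, and choose a cell $\Gamma=\Gamma(r)$ containing $M$. Then $\phi_{M'}$ is also optimal for $r$, so $M'\in\Gamma$. We need only compare the coordinates $i$ for which $\Gamma_i=[n,n+1]$. Fix one of them.

Replace this factor by $\{n\}$, and let $\tilde r,\tilde\delta$ be given by Lemma 5.1 for the resulting cell. Apply (3.5), with these vectors, to $\phi=\phi_L$ for any $L\in\Gamma$. All terms vanish except possibly
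$$\lambda_i(\tilde\delta_n-\tilde r_i)P_n^\phi\phi(n,i),$$
and $\tilde\delta_n>\tilde r_i$. The left-hand side of (3.5) depends on $\phi$ only through $y^\phi$. Hence $P_n^\phi\phi(n,i)$ is the same for $\phi_M$ and $\phi_{M'}$.

Replacing the factor by $\{n+1\}$ shows in the same way that $P_n^\phi(1-\phi(n,i))$ is the same for both policies. Since $P_n^\phi>0$, the probabilities $\phi(n,i)$ agree. Thus $M_i=M'_i$.

(iii) For positive $r$, the image of $\Gamma(r)$ is the efficient face $Y(r)$. Conversely, let $Y'=Y(\tilde r)$ be an efficient face, where $\tilde r\in\mathbb R^m$. A relative interior point of $Y'$ lies in $Y(r)$ for some positive $r$, so $Y'\subset Y(r)$. Then $Y'=Y(r+\varepsilon\tilde r)$ for every $\varepsilon>0$, and $r+\varepsilon\tilde r$ is positive for small $\varepsilon$. Hence $Y'$ is the image of a cell.

By (ii), the correspondence is bijective. It preserves dimension because homeomorphic polytopes have equal dimensions. Counting the cells of dimensions 0 and $m-1$ gives the two formulas. $\square$

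*Proof of Corollary 2.2.* The threshold vector $M$ lies in a cell $\Gamma(r)$ of dimension $d$. The face $Y(r)$ also has dimension $d$. Hence there is a set $J$ of $d$ types such that a point of $Y(r)$ is determined by its coordinates in $J$.

Impose the constraints $y_i\ge y_i^M$ for $i\in J$. They bound the blocking probabilities $1-y_i/\lambda_i$ from above. Use the objective $r\cdot y-\varepsilon\sum_{i\in J}y_i$, where $0<\varepsilon<\min_ir_i$.

No feasible $y$ has a larger value than $y^M$. Equality requires $y\in Y(r)$ and $y_i=y_i^M$ for $i\in J$, and therefore $y=y^M$. Theorem 2.2(ii) completes the proof. $\square$

## 6. Optimality of threshold policies

Call a queue *regular* if every opportunity cost vector of every unconstrained problem satisfies $\delta_0<\dots<\delta_{N-1}$. No inequality involving $\delta_N$ is required.

**Lemma 6.1.** *Suppose that a queue is regular, or that its rates are a limit of the rates of regular queues with the same $N$ and $T$. Then every feasible problem has an optimal threshold policy with at most $K$ noninteger thresholds.*

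*Proof.* For a regular queue, take $\phi$ from Lemma 2.1(iii) and set $\phi(n,i)=0$ for $n>n^\phi$. This does not change $(x^\phi,P^\phi)$. By Lemmas 2.1(ii) and 3.2(ii), each sequence $\phi(\cdot,i)$ consists of ones, then at most one fractional entry, then zeros. Thus $\phi$ has the required form.

Now let $\mu^\varepsilon\to\mu$, where the rates $\mu^\varepsilon$ define regular queues, and let $\phi$ be a randomized stationary optimal policy for $\mu$. In the queue with rates $\mu^\varepsilon$, replace each bound $G_\nu$ by the $\nu$th cost of $\phi$ in that queue. This problem is feasible. It has an optimal threshold vector $M^\varepsilon$ with at most $K$ noninteger coordinates, which earns at least as much as $\phi$ and incurs no larger costs.

The set of such vectors is compact. By continuity, any limit point of $M^\varepsilon$ defines an optimal policy for the original problem. $\square$

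The proof of the next lemma is in Appendix B.

**Lemma 6.2.** *If (2.6) holds, then the queue is regular for every interarrival distribution.*

For the necessity statements we use an auxiliary recursion. Given $\gamma>0$ and $\alpha\ge0$, define $\zeta_n=\zeta_n(\gamma,\alpha)$ by $\zeta_0=1$ and
$$\gamma(\zeta_{n+1}-\zeta_n)=(\alpha+\kappa_{n+1})\zeta_n+\mu_n(\zeta_n-\zeta_{n-1}),\qquad0\le n<N.\tag{6.1}$$
This is (3.3) with $A$ replaced by $\gamma((\gamma+\alpha)I-D)^{-1}$. In particular, $\zeta_n(\gamma,0)$ equals $z_n$ for Poisson arrivals of rate $\gamma$. Induction in (6.1) shows that
$$\zeta_n\to1,\qquad\gamma(\zeta_n-\zeta_{n-1})\to\alpha+\kappa_n\qquad\text{as }\gamma\to\infty.\tag{6.2}$$

**Lemma 6.3.** *Let $1\le k<N$ and $\alpha+\kappa_{k+1}>0$. Suppose that the sequence $\zeta_0,\dots,\zeta_k$ is not nondecreasing at $(\gamma_0,\alpha)$. Then there are $\gamma\in(0,\gamma_0)$ and $j\le k$ such that, at $(\gamma,\alpha)$,*
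$$\zeta_j<\zeta_{j-1},\qquad\zeta_{k+1}>\max_{n\le k}\zeta_n.\tag{6.3}$$

*Proof.* Each $\zeta_n$ is a polynomial of degree $n$ in $1/\gamma$ with positive leading coefficient. The set of $\gamma\in(0,\gamma_0]$ for which $\zeta_0\le\dots\le\zeta_k$ therefore contains all small $\gamma$. It is closed in $(0,\gamma_0]$, so it has a largest element $\gamma^*<\gamma_0$.

At $\gamma^*$, equation (6.1) gives $\zeta_{k+1}>\zeta_k=\max_{n\le k}\zeta_n$. The second inequality in (6.3) thus holds for $\gamma$ slightly above $\gamma^*$. The first holds for some $j\le k$ by the maximality of $\gamma^*$. $\square$

*Proof of Theorem 2.3.* We first show that a queue with Poisson arrivals is regular if, for some $j\in\{2,\dots,N+1\}$,
$$z_0<\dots<z_{j-1}\qquad\text{and}\qquad\mu_n>\mu_{n+1}\quad(j\le n<N).\tag{6.4}$$
Lemma 3.3 gives $\delta_0<\dots<\delta_{j-1}$. Suppose that $\delta_n\le\delta_{n-1}$ for some $n\le N-1$, and take the largest such $n$. Then $n\ge j$. Since $\delta$ is positive, $\mu_{n+1}\delta_n<\mu_n\delta_{n-1}$. By (3.11),
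$$F(\delta_{n+1})>F(\delta_n)\ge0.$$
Hence $\delta_{n+1}<\delta_n$, and $n+1\ne N$ because $F(\delta_N)=0$. This contradicts the choice of $n$.

Now assume (2.5), with $j$ as in the theorem. Then $1=z_0<z_1\le\dots\le z_{j-1}$. For small $\varepsilon>0$, put $z_n^\varepsilon=z_n+n\varepsilon$ for $n<j$, and define
$$\mu_n^\varepsilon=\begin{cases}\Lambda(z_n^\varepsilon-1)/z_{n-1}^\varepsilon,&1\le n<j,\\ \mu_n-n\varepsilon,&j\le n\le N.\end{cases}$$
By (3.12), these positive rates satisfy (6.4) and converge to $\mu$. Lemma 6.1 proves sufficiency and the bound on the number of noninteger thresholds.

Suppose that (2.5) fails, so that $\kappa_{k+1}>0$ for some $k$ with $j\le k<N$. Apply Lemma 6.3 with $\alpha=0$ and $\gamma_0=\Lambda$. By (6.3), Lemma 3.4(ii) applies to the queue with Poisson arrivals of some rate $\gamma<\Lambda$. It gives a problem with two types and a positive vector $\delta$ satisfying (3.9).

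Add a third type with arrival rate $\Lambda-\gamma$ and reward $r_3\in(0,\min_n\delta_n)$. This changes neither $r^*$ nor the expressions in (3.11). Hence $\delta$ is an opportunity cost vector for the enlarged problem, whose total arrival rate is $\Lambda$. By (3.9), no threshold policy is optimal. $\square$

*Proof of Theorem 2.4.* (i) Sufficiency is Lemma 3.1(iii). If $\kappa_n<0$ for some $n$, then (6.2) with $\alpha=0$ shows that (1.2) fails for Poisson arrivals of large rate.

(ii) If the rates are unimodal with mode $\ell$, then the index $j$ in Theorem 2.3 exceeds $\ell$ by Lemma 3.1(iii). Thus (2.5) holds for every $\Lambda$.

Otherwise there are $n\le k<N$ with $\kappa_n<0<\kappa_{k+1}$. For large $\Lambda$, (6.2) gives $j\le n$, so (2.5) fails.

(iii) Sufficiency follows from Lemmas 6.1 and 6.2. Suppose that (2.6) holds for no $\ell$, and let $\ell$ be the largest index with $\mu_1\le\dots\le\mu_\ell$. Then $\ell<N$ and $\kappa_{\ell+1}<0$. There is a first $k$ with $\ell<k<N$ and $\kappa_{k+1}>\kappa_k$, and for this $k$ we have $\kappa_k<0$. Choose $\alpha>0$ such that
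$$\alpha+\kappa_k<0<\alpha+\kappa_{k+1}.$$
By (6.2), Lemma 6.3 applies with large $\gamma_0$. Fix $\gamma$ for which (6.3) holds.

Let $T$ be exponential with rate $\gamma+\alpha$ with probability $\gamma/(\gamma+\alpha)$, and exponential with rate $\eta>0$ otherwise. Then
$$A=\gamma((\gamma+\alpha)I-D)^{-1}+\frac{\alpha}{\gamma+\alpha}\,\eta(\eta I-D)^{-1}.$$
Since $D$ is invertible, the second term tends to zero as $\eta\downarrow0$. Solving (3.3) successively shows that $z_n\to\zeta_n(\gamma,\alpha)$. For small $\eta$, the strict inequalities (6.3) therefore hold with $z$ in place of $\zeta$. By Lemma 3.4(ii), this queue does not have the threshold property. $\square$

## Appendix A. Justification of the LP formulation

*Proof of Lemma 2.1.* (i) Fix a strategy $\pi$. Let $t_j$ be the time of the $j$th arrival, $\xi_j$ the number of customers it sees, $\iota_j$ its type, and $a_j$ the indicator of its admission. Define
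$$P_n(t)=\frac1{\Lambda t}\,\mathbb E\sum_j\mathbf 1\{t_j\le t,\ \xi_j=n\},$$
$$x_t(n,i)=\frac1{\lambda_it}\,\mathbb E\sum_j\mathbf 1\{t_j\le t,\ \xi_j=n,\ \iota_j=i,\ a_j=1\}.$$
Since $\iota_j$ is independent of $(t_j,\xi_j)$, we have $0\le x_t(n,i)\le P_n(t)$. The elementary renewal theorem gives $\sum_nP_n(t)\to1$.

The history up to and including the $j$th decision determines the event $\{t_j\le t\}$. Given this history, $\xi_{j+1}$ has distribution $Q(\xi_j+a_j,\cdot)$. Thus the right-hand side of (2.2), evaluated at $(x_t,P(t))$, equals
$$\frac1{\Lambda t}\,\mathbb E\sum_j\mathbf 1\{t_j\le t,\ \xi_{j+1}=k\}.$$
This differs from $P_k(t)$ by at most $1/(\Lambda t)$. Hence every limit point of $(x_t,P(t))$ belongs to $\mathcal X$.

The expected reward in $[0,t]$ divided by $t$ is $r\cdot y(x_t)$. The corresponding $\nu$th cost is $c^\nu\cdot(\lambda\sum_nP_n(t)-y(x_t))$. For any limit point $(x,P)$ we therefore have
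$$W(\pi)\le r\cdot y(x),\qquad C_\nu(\pi)\ge c^\nu\cdot(\lambda-y(x)).$$
If $\pi$ is a randomized stationary policy $\phi$, then $x_t(n,i)=\phi(n,i)P_n(t)$. The only limit point is then $(x^\phi,P^\phi)$, and equalities hold. These facts prove (i).

(ii) By LP duality, every solution of (2.4) maximizes
$$r\cdot y(x)-\sum_\nu\bar u_\nu\big[c^\nu\cdot(\lambda-y(x))-G_\nu\big]$$
over $\mathcal X$; compare [2, Lemma B.1]. This function differs from $r'\cdot y(x)$ by a constant.

(iii) Let $(x^\phi,P^\phi)$ be an optimal vertex of the feasible set of (2.4), and let $S=\{0,\dots,n^\phi\}$. Suppose that $0<\phi(n,i)<1$ for exactly $d$ pairs with $n\in S$. Consider the perturbations $(\Delta x,\Delta P)$ that vanish for $n\notin S$ and satisfy $\Delta x(n,i)=\phi(n,i)\Delta P_n$ whenever $\phi(n,i)\in\{0,1\}$. They form a space of dimension $|S|+d$.

For these perturbations, equations (2.2) with $k\notin S$ hold automatically, and the sum of all equations (2.2) is an identity. Preserving (2.2), the normalization, and the $K$ costs therefore imposes at most $|S|+K$ linear conditions. If $d>K$, some nonzero perturbation satisfies all of them. Small multiples of it of either sign preserve feasibility, which is impossible at a vertex. $\square$

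## Appendix B. Proof of Lemma 6.2

Let $\delta$ be an opportunity cost vector. By Lemmas 3.1(iii) and 3.3, $\delta_0<\dots<\delta_\ell$. We may therefore assume that $\ell<N-1$. All $w_n$ are positive by Lemma 3.2(iii), and $w_0\le\dots\le w_{\ell-1}$. Define
$$\bar w_n=\max_{k\le n}w_k,\qquad\hat\delta_n=(A\bar w)_n,\qquad0\le n<N.$$
Then $\hat\delta_n\ge\delta_n$, with equality for $n<\ell$. We show first that $\hat\delta$ is strictly increasing and then that it coincides with $\delta$ on $\{0,\dots,N-1\}$.

Let $d(t)=e^{tD}\bar w$. All its coordinates are positive. For $n<\ell$,
$$(D\bar w)_n=\mu_n\bar w_{n-1}-\mu_{n+1}\bar w_n\le0.$$
Since $d'(t)=e^{tD}D\bar w$ and $e^{tD}$ is nonnegative and lower triangular, we have $d'_{\ell-1}(t)\le0$.

Put $f_n=d_n-d_{n-1}$, so that $f_n(0)\ge0$. By (3.1),
$$f_\ell'\ge d_\ell'=-\mu_{\ell+1}f_\ell-\kappa_{\ell+1}d_{\ell-1}>-\mu_{\ell+1}f_\ell.$$
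Thus $f_\ell(t)>0$ for $t>0$. For $\ell<n<N$, equation (3.1) gives
$$f_n'=-\mu_{n+1}f_n+\mu_{n-1}f_{n-1}+(\kappa_n-\kappa_{n+1})d_{n-1}.$$
The last term is nonnegative by (2.6), and $\mu_{n-1}>0$. By induction, $f_n(t)>0$ for $t>0$ and $\ell\le n<N$. Taking expectations at $t=T$, and recalling that $\hat\delta_n=\delta_n$ for $n<\ell$, we obtain $\hat\delta_0<\dots<\hat\delta_{N-1}$.

Now set $\hat\delta_N=\max\{r^*,\hat\delta_{N-1}\}$ and $\hat w_n=H(\hat\delta_n,\hat\delta_{n+1})$. By the monotonicity of $H$, the sequence $\hat w$ is nondecreasing and $\hat w\ge w$. Hence $\hat w\ge\bar w$, and
$$0\le\hat\delta_n-\delta_n\le\big(A(\hat w-w)\big)_n,\qquad0\le n<N.\tag{B.1}$$
Because $\hat\delta_0=\delta_0$ and $F(\hat\delta_N)=F(\delta_N)=0$, telescoping gives
$$\sum_{n<N}(\hat w_n-w_n)=\sum_{n<N}(\hat\delta_n-\delta_n)=:R\ge0.$$
Let $\theta<1$ be the largest column sum of $A$. Summing (B.1) gives $R\le\theta R$, so $R=0$. Therefore $\delta_n=\hat\delta_n$ for all $n<N$, and the queue is regular. $\square$
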